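# Oracle Proximal Estimation without Adaptive Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a proximal estimator needs a data-dependent penalty in order to have the oracle property. In linear regression of fixed dimension, we apply one proximal step to the Ridgeless estimator and allow every nonrandom convex penalty and every nonrandom positive definite metric. The answer depends on the linear dependencies among the regressors, and collinearity helps. Consistent selection and $\sqrt n$-consistency are jointly attainable if and only if no individual coefficient is identified. The oracle property is attainable, uniformly over parameters whose nonzero coordinates are bounded away from zero, if and only if the regressors contain two disjoint bases of their span. For regressors in general position, the same condition characterizes the pointwise oracle property. Under regular designs, dispensing with adaptive weights costs exactly one false positive.

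**Keywords:** proximal operator; convex penalization; oracle property; Ridgeless estimand; singular designs; matroid base packing.

**JEL classification:** C13, C51, C52.

## 1 Introduction

Convex penalties that set coefficients to zero usually bias the coefficients they retain. For the Lasso, the tuning required for consistent selection is incompatible with the tuning required for the $\sqrt n$ rate (Fan and Li, 2001; Zou, 2006). The standard remedies either give up convexity, as in SCAD and MCP (Fan and Li, 2001; Zhang, 2010), or let the penalty depend on a preliminary estimate, as in the Adaptive Lasso (Zou, 2006).

Quaini and Trojani (2022) separate regularization from estimation. Given a benchmark estimator $\hat\beta_n^s$, a metric $W_n\succ0$ and a convex penalty $f_n$, they study the proximal estimator

$$
\hat\beta_n=\operatorname{prox}_{f_n}^{W_n}(\hat\beta_n^s):=\operatorname*{argmin}_{x\in\mathbb R^p}\Big\{\tfrac12\|x-\hat\beta_n^s\|_{W_n}^2+f_n(x)\Big\},\tag{1}
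$$

where we absorb the tuning parameter into $f_n$. The least squares approximation of Wang and Leng (2007) is an earlier instance. Assuming that $W_n$ has a positive definite limit, Quaini and Trojani give a necessary condition for consistent selection that the Lasso violates. They obtain oracle estimators from adaptive weights, including estimators of the Ridgeless estimand under singular designs.

Formulation (1) has two features that penalized least squares with a regular design lacks. The metric can be chosen freely, and under a singular design the benchmark lies in a proper subspace that the estimator is free to leave. This paper asks whether these features can replace the adaptive weights. We allow arbitrary nonrandom sequences $(W_n,f_n)$ and keep $p$ fixed.

Our first contribution concerns the oracle property. It is attainable uniformly under a minimal signal condition if and only if the regressors contain two disjoint bases of their span. In that case the penalty can be taken to be a norm, which we construct, and the condition number of the metric can diverge arbitrarily slowly. For regressors in general position, the condition is necessary even for the pointwise oracle property.

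Our second contribution concerns the weaker goal of consistent selection at the $\sqrt n$ rate. This goal is attainable pointwise if and only if every regressor is a linear combination of the others. For every design, there is also an asymptotically normal estimator that retains all active variables and at most one inactive variable.

Our third contribution shows that, under regular designs, one false positive is the exact cost. An estimator that is efficient in the full model has asymptotic risk at least $\sigma^2(k+1)$ at almost every parameter with $k<p$ nonzero coordinates, whereas the oracle has risk $\sigma^2k$. For orthogonal designs, one estimator attains this bound at all supports. With a well-conditioned metric, the risk is necessarily $\sigma^2p$.

The lower bounds for general convex penalties that we know of concern the least-squares criterion (Bellec, 2018; Celentano and Montanari, 2022; Tan, Yang and Rush, 2026). Jia and Rohe (2015) change the metric to make the Lasso sign consistent, but the shrinkage bias remains. Selesnick (2017) reduces this bias with a nonconvex penalty inside a convex program, and Suzuki and Yukawa (2024) do so with an affine combination of two proximal operators. To our knowledge, no earlier result obtains the oracle property from one proximal step with a nonrandom convex penalty, or rules it out for arbitrary metrics.

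Section 2 sets up the problem. Section 3 treats the oracle property, and Section 4 treats selection at the $\sqrt n$ rate. Notation, supporting results and all proofs are in the Supplementary Material (SM).

## 2 Nonadaptive proximal estimation framework

### 2.1 Model and estimators

Consider the linear model $Y=X\beta_0+\varepsilon$ with $X\in\mathbb R^{n\times p}$. The following assumption is maintained throughout.

**Assumption 1 (Regular or singular design).** The matrix $X$ is nonrandom, $Q_n:=X'X/n\to Q_0\ne0$, and $\operatorname{Range}(Q_n)=\operatorname{Range}(Q_0)=:\mathcal R$ for all $n$ considered. The errors are centered, their law does not depend on $\beta_0$, and $X'\varepsilon/\sqrt n\to_d\mathcal N(0,\sigma^2Q_0)$ with $\sigma>0$.

Let $r:=\dim\mathcal R$. The design is *regular* if $r=p$ and *singular* otherwise. The linear dependencies among the columns of $X$ form the space $\mathcal R^\perp$, so they do not change with $n$.

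Following Quaini and Trojani (2022), the target is the Ridgeless estimand $\beta:=Q_0^+Q_0\beta_0$, which ranges over $\mathcal R$. The benchmark is the Ridgeless estimator

$$
Q_n^+X'Y/n=\beta+\eta_n/\sqrt n,\qquad \eta_n:=Q_n^+X'\varepsilon/\sqrt n\to_d\eta\sim\mathcal N(0,\sigma^2Q_0^+).
$$

It takes values in $\mathcal R$, and for large $n$ it equals their modified Ridgeless estimator.

**Definition 1 (Nonadaptive proximal estimator).** A *nonadaptive proximal estimator* is $\hat\beta_n=T_n(\beta+\eta_n/\sqrt n)$, where $T_n=\operatorname{prox}_{f_n}^{W_n}$ for a nonrandom symmetric $W_n\succ0$ and a nonrandom proper, lower semicontinuous, convex $f_n$.

The pair $(W_n,f_n)$ may depend on the design in any way, but not on $Y$. We write $\hat A_n$ for the support of $\hat\beta_n$, and

$$
\Delta_n(\beta):=\sqrt n\,\big\{T_n(\beta+\eta_n/\sqrt n)-\beta\big\}
$$

for the normalized error at $\beta$.

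### 2.2 Selection, consistency and efficiency

For $A\subseteq[p]:=\{1,\dots,p\}$, define

$$
S_A:=\{x\in\mathbb R^p:x_j=0\text{ for }j\notin A\},\qquad V_A:=S_A\cap\mathcal R.
$$

Let $\Pi_A$ be the projection of $\mathcal R$ onto $V_A$ in the inner product $\langle\cdot,\cdot\rangle_{Q_0}$. An oracle that knows the support $A$ of $\beta$ runs least squares on $V_A$. Its normalized error is $\Pi_A\eta_n+o_P(1)$.

**Definition 2 (Oracle property).** At $\beta\in\mathcal R$ with support $A$, consider the following properties.

- **(S)** Consistent selection: $\Pr(\hat A_n=A)\to1$.
- **(C)** $\sqrt n$-consistency: $\Delta_n(\beta)=O_P(1)$.
- **(E)** Oracle efficiency: $\Delta_n(\beta)-\Pi_A\eta_n\to_P0$.

The *oracle property* is the conjunction of (S) and (E). A property holds *pointwise* if it holds at every $\beta\in\mathcal R$. It holds *uniformly* if, for every $\delta>0$, it holds along every sequence of parameters in

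$$
\Theta(\delta):=\{\beta\in\mathcal R:|\beta_j|\ge\delta\text{ whenever }\beta_j\ne0\}.
$$

Some minimal signal condition is unavoidable, because consistent selection makes the maximal normalized risk diverge (Leeb and Pötscher, 2008).

**Remark 1 (Choice of oracle).** The oracle law in Quaini and Trojani (2022, Section 4.5) is that of least squares on the range of the block $(Q_0)_A$. This range contains $V_A$, since each null vector of the block, padded with zeros, is a null vector of $Q_0$. The covariance in (E) is therefore no larger than theirs, and the two agree under regular designs. The impossibility statements in Theorems 1 and 3 use only (S) and (C), so they apply to either oracle.

**Example 1 (Spreads).** Let $F_1,\dots,F_q$ be series with a regular design, and use all spreads $F_i-F_j$, $i<j$, as regressors. Then $p=q(q-1)/2$ and $r=q-1$. The space $\mathcal R$ consists of the vectors $(\mu_i-\mu_j)_{i<j}$. A coordinate of the Ridgeless estimand vanishes exactly when the two series have equal loadings in the regression function.

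### 2.3 Well-conditioned metrics

The familiar conflict between selection and bias persists for every convex penalty, as long as the metric stays well conditioned.

**Proposition 1 (Necessity of a degenerating metric).** *If a nonadaptive proximal estimator satisfies (S) at $0$ and (C) at some $\beta\ne0$, then the condition number of $W_n$ tends to infinity.*

The argument is a simple form of the large signal bias of Bellec (2018). It shows that adaptivity is indispensable when $W_n\to W_0\succ0$. From now on we place no restriction on the condition number.

## 3 Oracle property of nonadaptive proximal estimators

### 3.1 Two disjoint bases

We say that the design has *two disjoint bases* if there are disjoint sets $B_1,B_2\subseteq[p]$, each indexing $r$ linearly independent columns of $X$.

**Theorem 1 (Uniform oracle property).** *The following are equivalent.*

1. *The design has two disjoint bases.*
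2. *Some nonadaptive proximal estimator has the oracle property uniformly.*
3. *Some nonadaptive proximal estimator satisfies (S) and (C) uniformly.*

*When these hold, the estimator in statement 2 can be chosen so that each $f_n$ is a norm and the condition number of $W_n$ diverges arbitrarily slowly.*

The condition has a geometric meaning. By Lemma B.1, it is equivalent to

$$
\dim S_A\ge2\dim V_A\qquad\text{for every }A\subseteq[p].\tag{2}
$$

An estimator that selects $A$ lies in $S_A$, while its target lies in $V_A$. Under (2), the remaining directions of $S_A$ can hold a second estimate of the target, scaled down so that it is negligible to first order. This second estimate plays the role of the preliminary estimator in the Adaptive Lasso.

### 3.2 An explicit oracle norm

Let $B_1,B_2$ be disjoint bases, and let $D$ be the diagonal matrix with entries one on $B_1$ and zero elsewhere. By Lemma B.1, the map $(u,v)\mapsto u+Dv$ is injective on $\mathcal R\times\mathcal R$. Fix a complement $\mathcal E$ of its image. For $t\in(0,1]$, every $x\in\mathbb R^p$ has unique coordinates $(z,u,w)\in\mathcal R\times\mathcal R\times\mathcal E$ such that

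$$
x=u+tD(z-u)+w.\tag{3}
$$

A point $y\in\mathcal R$ has coordinates $(y,y,0)$.

Let $N$ be the norm on $(\mathcal R,\langle\cdot,\cdot\rangle_{Q_0})$ that Lemma B.2 associates with the subspaces $V_A$. Its proximal operator maps all points near $V_A$ into $V_A$. For $M,\lambda>0$, define

$$
\begin{aligned}
\|x\|_W^2&:=M\|z\|_{Q_0}^2+\|u\|_{Q_0}^2+\|w\|_2^2,\\
f(x)&:=\lambda\Big\{MN(z)+\sum_{j=1}^p\max(|u_j|,2|z_j|)+\|w\|_2\Big\}.
\end{aligned}\tag{4}
$$

**Proposition 2 (Finite-sample oracle representation).** *There are $M,c>0$, depending only on $Q_0$, with the following property. Let $\beta\in\Theta(\lambda/c)$ have support $A$, and let the coordinates $(z_y,u_y,w_y)$ of $y\in\mathbb R^p$ satisfy*

$$
\max\{\|z_y-\beta\|_{Q_0},\ \|u_y-\beta\|_{Q_0},\ \|w_y\|_2\}\le c\lambda.
$$

*Then $\operatorname{prox}_f^W(y)$ has support $A$ and equals $\Pi_Au_y+tD\zeta$ for some $\zeta\in V_A$ with $\|\zeta\|_{Q_0}\le3\lambda$.*

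On active coordinates, the maximum in (4) is attained by $2|z_j|$, so $u_j$ is not shrunk. On inactive coordinates $z_j=0$, so $u_j$ faces a Lasso penalty. All the bias falls on $z$, which enters (3) multiplied by $t$. The estimator of Theorem 1 uses

$$
t_n\to0,\qquad nt_n\to\infty,\qquad\lambda_n=(nt_n)^{-1/2}.\tag{5}
$$

**Remark 2 (Benchmarks near the range).** Suppose that a benchmark $y_n$ satisfies $\sqrt n(y_n-\beta)\to_d\eta$ and lies within $O_P(t_n/\sqrt n)$ of $\mathcal R$. Then the three norms in Proposition 2 are $O_P(n^{-1/2})$. The same proximal step therefore selects consistently and has limit law $\Pi_A\eta$. This allows for sufficiently small nearly-singular perturbations of a known $Q_0$.

### 3.3 Pointwise oracle property

In two cases, uniformity can be dropped from the necessity part of Theorem 1.

**Theorem 2 (Pointwise oracle property).** *Suppose that one of the following holds.*

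- *(a) Every $r$ columns of $X$ are linearly independent.*
- *(b) The errors are i.i.d. normal and the nonzero eigenvalues of $Q_0$ are equal.*

*Then some nonadaptive proximal estimator has the oracle property pointwise if and only if the design has two disjoint bases. In case (a), this means $p\ge2r$.*

Every nonzero subspace $\mathcal R$ arises in a model of type (b). Thus no weaker condition on the collinearities alone guarantees the pointwise oracle property. We do not settle the pointwise question for the remaining models, namely those that lack two disjoint bases, satisfy neither (a) nor (b), and are not excluded by Theorem 3 below.

## 4 Selection at the $\sqrt n$ rate

### 4.1 Identified coefficients and false positives

Let $\mathcal I:=\{j:e_j\in\mathcal R\}$, where $e_j$ is the $j$th coordinate vector. Thus $j\in\mathcal I$ if and only if $\beta_{0j}$ is identified, or equivalently, column $j$ of $X$ is not a linear combination of the others. For $A\subseteq[p]$, define

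$$
\bar A:=\begin{cases}A,&\mathcal I\subseteq A,\\ A\cup\{\min(\mathcal I\setminus A)\},&\text{otherwise.}\end{cases}
$$

**Theorem 3 (Selection with at most one false positive).**

1. *For every design there is a nonadaptive proximal estimator such that, at every $\beta\in\mathcal R$ with support $A$, the error $\Delta_n(\beta)$ has a centered Gaussian limit and*
$$\Pr(A\subseteq\hat A_n\subseteq\bar A)\to1.$$
*Under a regular design, it satisfies (E) at every $\beta$ with no zero coordinate.*
2. *Some nonadaptive proximal estimator satisfies (S) and (C) pointwise if and only if $\mathcal I=\varnothing$.*

The construction gives widely separated weights to a sequence of linear coordinates. The proximal step then acts almost recursively: each coordinate is either left unchanged or tied to the preceding ones. The idea that separated weights produce triangular maps comes from optimal transport (Carlier, Galichon and Santambrogio, 2010).

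We combine it with the known fact that $k+1$ generic linear measurements determine a given $k$-sparse vector (see, e.g., Wu and Verdú, 2010). One extra coordinate must be left unchanged to verify the support, and it causes the false positive. Collinearity supplies that coordinate without enlarging the support.

**Example 2 (Spreads, continued).** With $q=2$ series the design is regular, so (S) and (C) cannot both hold pointwise. With $q=3$ they can, but the oracle property is unattainable by Theorem 2(a). With $q\ge4$ the oracle property is attainable uniformly. Indeed, bases are spanning trees of the complete graph on the series. The trees $\{12,23,34\}$ and $\{13,14,24\}$ are disjoint, and each further vertex can be attached to them by two different edges.

### 4.2 Regular designs

Under a regular design, $\bar A$ adds the first inactive index to $A$. The next result shows that this loss occurs at every proper support. Statements about measure refer to Lebesgue measure on $S_A$, which is the point mass at $0$ when $A=\varnothing$.

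**Theorem 4 (The cost is one degree of freedom).** *Suppose that the design is regular and the errors are i.i.d. normal.*

1. *Let a nonadaptive proximal estimator satisfy (E) at every $\beta$ with no zero coordinate, and suppose that $\Delta_n(\beta)\to_d\Delta(\beta)$ for every $\beta$. Fix $A\ne[p]$. Then $\Pr(\hat A_n\subseteq A)$, as a function of $\beta$, tends to zero in measure on bounded subsets of $S_A$. Moreover,*
$$\mathbb E\|\Delta(\beta)\|_{Q_0}^2\ge\sigma^2(|A|+1)\qquad\text{for almost every }\beta\in S_A.\tag{6}$$
2. *If in addition the condition numbers of $W_n$ are bounded, then $\Delta_n(\beta)-\eta_n\to_P0$ for every $\beta$. The left side of (6) then equals $\sigma^2p$.*
3. *If $Q_0$ is diagonal, there is a nonadaptive proximal estimator with piecewise linear penalty such that $\Delta_n(\beta)-\Pi_{\bar A}\eta_n\to_P0$ at every $\beta$, where $A$ is the support of $\beta$. It attains equality in (6).*

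We do not claim that (6) is attained for nondiagonal $Q_0$. The metrics in Theorems 3 and 4 are extremely ill conditioned, and their purpose is to identify what is attainable. Unlike (4), they are not meant for computation.

# Supplementary Material

Section A fixes notation and records standard facts. Section B states four supporting lemmas. Section C proves the results of the main text, and Section D proves the lemmas.

## A Notation

We write $\langle x,y\rangle_W=x'Wy$, and abbreviate "with probability approaching one" to w.p.a.1. The matrix $P_0$ is the Euclidean projector onto $\mathcal K:=\operatorname{Kernel}(Q_0)$. The errors $\Delta_n(\beta)$ at different parameters are built from the same $\eta_n$.

**Proximal operators.** Every $T=\operatorname{prox}_f^W$ is nonexpansive in $\|\cdot\|_W$ and satisfies

$$
0\le\langle T(y)-T(\tilde y),y-\tilde y\rangle_W\le\|y-\tilde y\|_W^2.\tag{A.1}
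$$

The second inequality says that $\mathrm{Id}-T$ is monotone. If $N$ is the support function of a compact convex set $C$ in a Euclidean space, then $\operatorname{prox}_{\lambda N}=\mathrm{Id}-P_{\lambda C}$, where $P$ denotes metric projection (Bauschke and Combettes, 2017, Prop. 12.28 and Thm. 14.3).

**Minorants.** If a convex penalty $\tilde f\le f$ agrees with $f$ at $\hat x=\operatorname{prox}_{\tilde f}^W(y)$, then $\hat x=\operatorname{prox}_f^W(y)$.

**Random parameters.** Almost every $\beta\in V_B$ has the largest support occurring in $V_B$. At such a point, the projection in (E) is $\Pi_B$.

Call random vectors $b_n$ *diffuse on a subspace $V$* if they are independent of the errors and, for large $n$, have uniformly bounded densities on $V$ with a common bounded support. By dominated convergence, a convergence in probability that holds at almost every $\beta\in V$ also holds at $\beta=b_n$.

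## B Supporting results

**Lemma B.1 (Base packing).** *The design has two disjoint bases if and only if (2) holds. In that case, with $D$ as in Section 3.2, the map $(u,v)\mapsto u+Dv$ is injective on $\mathcal R\times\mathcal R$.*

**Lemma B.2 (A norm that selects subspaces).** *Let $\mathcal L$ be a finite family of subspaces of a Euclidean space $H$. There are a norm $N$ on $H$ and $\kappa\in(0,1]$ such that, for all $\lambda>0$ and $y\in H$,*

$$
\|\operatorname{prox}_{\lambda N}(y)-y\|\le\lambda,
$$

*and $\operatorname{prox}_{\lambda N}(y)\in V$ whenever $V\in\mathcal L$ and $\operatorname{dist}(y,V)\le\kappa\lambda$.*

The norm is of latent group Lasso type (Obozinski, Jacob and Vert, 2011), with subspaces as groups and weights given in Section D.

**Lemma B.3 (Selection at the origin).** *Suppose that (S) holds at $0$. For each $K>0$ and all large $n$, $T_n(h/\sqrt n)=0$ for every $h\in\mathcal R$ with $\|h\|_2\le K$.*

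**Lemma B.4 (A test direction).** *Suppose that $|A|<2\dim V_A$, and fix a linear projection $J$ of $S_A$ onto $V_A$. For every $n$ there are $u_n,a_n\in V_A$, of unit $Q_0$-norm, such that*

$$
\langle u_n,x\rangle_{W_n}=\langle u_n,Jx\rangle_{W_n}\qquad\text{for all }x\in S_A.\tag{B.1}
$$

*Moreover, whenever $s>0$ and both $T_n(y)$ and $T_n(y+su_n)$ lie in $S_A$,*

$$
0\le\big\langle a_n,J\{T_n(y+su_n)-T_n(y)\}\big\rangle_{Q_0}\le s\langle a_n,u_n\rangle_{Q_0}.\tag{B.2}
$$

## C Proofs

### C.1 Proof of the result in Section 2

**Proof of Proposition 1.** Fix $K>0$. By Lemma B.3, $T_n(K\beta/\sqrt n)=0$ for large $n$. Nonexpansiveness gives

$$
\|T_n(\beta+\eta_n/\sqrt n)\|_{W_n}\le(1-K/\sqrt n)\|\beta\|_{W_n}+\|\eta_n\|_{W_n}/\sqrt n.
$$

Hence $\|\Delta_n(\beta)\|_{W_n}\ge K\|\beta\|_{W_n}-\|\eta_n\|_{W_n}$. If the condition number is at most $C$ along a subsequence, then along it

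$$
\|\Delta_n(\beta)\|_2\ge KC^{-1/2}\|\beta\|_2-\|\eta_n\|_2 .
$$

Since $K$ is arbitrary, this contradicts (C). ∎

### C.2 Proofs of the results in Section 3

**Proof of Proposition 2.** Let $\kappa$ be the constant of Lemma B.2. Choose $M$ so that $2\|Q_0^+s\|_{Q_0}/M\le\kappa/2$ for all $s\in\{-1,0,1\}^p$. Choose $c\le\kappa/2$ so small that, for all $u\in\mathcal R$ and $A\subseteq[p]$,

$$
6c\|u\|_\infty\le\|u\|_{Q_0},\qquad c\|u-\Pi_Au\|_{Q_0}\le\sum_{j\notin A}|u_j|.\tag{C.1}
$$

The second requirement can be met because both sides are seminorms on $\mathcal R$ with kernel $V_A$.

Let $s$ be the sign vector of $\beta$. Replace the sum of maxima in (4) by its minorant

$$
\sum_{j\notin A}|u_j|+2s'z.
$$

The proximal problem then separates over $z$, $u$ and $w$. Its $w$-component is $\hat w=0$, since $\|w_y\|_2\le\lambda$.

For $z\in\mathcal R$ we have $s'z=\langle Q_0^+s,z\rangle_{Q_0}$. The $z$-component is therefore

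$$
\hat z=\operatorname{prox}_{\lambda N}(z_y-2\lambda Q_0^+s/M).
$$

The argument is within $\kappa\lambda$ of $\beta\in V_A$. By Lemma B.2, $\hat z\in V_A$ and $\|\hat z-\beta\|_{Q_0}\le2\lambda$.

The $u$-component is $\hat u=\Pi_Au_y$. Indeed, the $u$-objective exceeds its value at $\hat u$ by

$$
\tfrac12\|u-\hat u\|_{Q_0}^2-\langle u_y-\hat u,\,u-\Pi_Au\rangle_{Q_0}+\lambda\sum_{j\notin A}|u_j|.
$$

This is nonnegative by (C.1), because $\|u_y-\hat u\|_{Q_0}\le c\lambda$. Also $\|\hat u-\beta\|_{Q_0}\le\lambda$.

For $j\notin A$ we have $\hat u_j=\hat z_j=0$. For $j\in A$, (C.1) shows that $\hat u_j$ and $\hat z_j$ are within $\lambda/(3c)\le|\beta_j|/3$ of $\beta_j$. Hence

$$
2s_j\hat z_j\ge\tfrac43|\beta_j|\ge|\hat u_j|.
$$

The minorant thus agrees with $f$ at its minimizer, and $\operatorname{prox}_f^W(y)=\hat u+tD\zeta$ with $\zeta=\hat z-\hat u$. Each coordinate of this vector is a convex combination of $\hat u_j$ and $\hat z_j$, so its support is $A$. ∎

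**Proof of Theorem 1.** *Statement 1 implies statement 2.* Use (4) with the tuning (5). For $\beta\in\Theta(\delta)$, Proposition 2 applies to $y=\beta+\eta_n/\sqrt n$ once $\lambda_n\le c\delta$ and $\|\eta_n\|_{Q_0}\le ct_n^{-1/2}$. This event does not depend on $\beta$ and holds w.p.a.1. On it, $\hat A_n=A$ and

$$
\|\Delta_n(\beta)-\Pi_A\eta_n\|_2=O(\sqrt n\,t_n\lambda_n)=O(\sqrt{t_n}),
$$

uniformly in $\beta$.

The function $f_n$ is a norm. In the fixed decomposition $x=u+Dv+w$ we have $z=u+v/t_n$. So the eigenvalues of $W_n$ are bounded below and are $O(t_n^{-2})$, and $t_n$ may tend to zero arbitrarily slowly.

*Statement 2 implies statement 3.* This is immediate.

*Statement 3 implies statement 1.* Otherwise Lemma B.1 gives a set $A$ with $|A|<2\dim V_A$. Take $J$ and $u_n$ from Lemma B.4. Write

$$
\langle u_n,x\rangle_{W_n}=m_n\langle v_n,x\rangle_{Q_0}\qquad(x\in\mathcal R),
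$$

with $m_n>0$ and $v_n\in\mathcal R$ of unit $Q_0$-norm. Choose $s_n\ge\|W_n\|_{\rm op}/m_n$ so large that $\beta_n:=s_nu_n\in\Theta(1)$. By assumption, $\Delta_n:=\Delta_n(\beta_n)$ is tight and lies in $S_A$ w.p.a.1.

Fix $K>0$. By Lemma B.3, $T_n(Kv_n/\sqrt n)=0$ for large $n$. Monotonicity of $\mathrm{Id}-T_n$, applied to $\beta_n+\eta_n/\sqrt n$ and $Kv_n/\sqrt n$, gives

$$
0\le\Big\langle\eta_n-\Delta_n-Kv_n,\ s_nu_n+\frac{\eta_n-Kv_n}{\sqrt n}\Big\rangle_{W_n}.
$$

Divide by $s_nm_n$ and use (B.1). Then, w.p.a.1,

$$
K\le\langle v_n,\eta_n-J\Delta_n\rangle_{Q_0}+O_P(n^{-1/2}).
$$

The inner product is tight and does not depend on $K$. Taking $K$ large gives a contradiction. ∎

**Proof of Theorem 2.** Sufficiency follows from Theorem 1. For necessity, suppose that the oracle property holds pointwise and that $|A|<2\dim V_A$ for some $A$. Take $u_n,a_n$ from Lemma B.4, and pass to a subsequence along which they converge to unit vectors $u,a\in V_A$.

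*Step 1: the supports of $u$ and $a$ are disjoint.* Suppose that $u_ja_j\ne0$, and let $B=A\setminus\{j\}$. Then $V_B$ is a hyperplane of $V_A$ containing neither $u$ nor $a$.

Draw $b$ uniformly from the unit ball of $V_B$ and $s$ uniformly from $(0,1)$, independently of each other and of the errors. Then $b$ is diffuse on $V_B$ and $b+su_n$ is diffuse on $V_A$. Hence the estimates at both parameters lie in $S_A$ w.p.a.1, and

$$
\Delta_n(b+su_n)-\Delta_n(b)=(\Pi_A-\Pi_B)\eta_n+o_P(1).
$$

The upper bound in (B.2), with $y=b+\eta_n/\sqrt n$, reads

$$
\big\langle a_n,J\{\Delta_n(b+su_n)-\Delta_n(b)\}\big\rangle_{Q_0}\le0.
$$

In the limit, $\langle a,(\Pi_A-\Pi_B)\eta\rangle_{Q_0}\le0$ almost surely. But this variable is centered normal with variance $\sigma^2\|a-\Pi_Ba\|_{Q_0}^2>0$, a contradiction.

*Step 2: case (a).* Here two disjoint bases exist exactly when $p\ge2r$. Suppose that $m:=p-r<r$, and take any $A$ with $|A|=2m+1\le p$. Then $\dim V_A\ge m+1$, so Step 1 applies to $A$.

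A nonzero vector in $\mathcal R=\operatorname{Range}(X')$ has at most $r-1$ zero coordinates, hence at least $m+1$ nonzero ones. The supports of $u$ and $a$ therefore intersect, contrary to Step 1.

*Step 3: case (b).* Choose $A$ minimal under inclusion among the sets with $|A|<2\dim V_A$. On $\mathcal R$, the $Q_0$-inner product is a multiple of the Euclidean one. Step 1 thus gives $\langle a,u\rangle_{Q_0}=0$.

Let $B\subseteq A$, and let $\beta\in V_B$ have maximal support. The Gaussian laws of $\eta_n+u_n$ are contiguous to those of $\eta_n$. So (S) and (E) at $\beta$ remain true with $\eta_n+u_n$ in place of $\eta_n$. Apply (B.2) with $y=\beta+\eta_n/\sqrt n$ and $s=n^{-1/2}$, multiply by $\sqrt n$, and pass to the limit. This gives

$$
a'\Pi_Bu=0\qquad\text{for every }B\subseteq A.\tag{C.2}
$$

Let $G$ be the matrix of the Euclidean projection onto $V_A$. Join distinct $i,j\in A$ by an edge when $G_{ij}\ne0$. This graph is connected. Otherwise $V_A=V_{A_1}\oplus V_{A_2}$ for a nontrivial partition of $A$, and one of the two parts would contradict minimality.

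Let $F=(j_1,\dots,j_l)$ be a shortest path from the support of $u$ to the support of $a$. Then $G_{FF}$ is tridiagonal with nonzero off-diagonal entries. Only the first entry of $u_F$ is nonzero, and only the last entry of $a_F$ is nonzero.

Since $u=Gu$, the vector $u_F$ lies in $\operatorname{Range}(G_{F\cdot})=\operatorname{Range}(G_{FF})$. Every null vector of $G_{FF}$ therefore has first entry zero, and so vanishes by the tridiagonal recursion. Thus $G_{FF}$ is invertible.

Finally, $V_{A\setminus F}$ is the orthogonal complement in $V_A$ of the columns of $G_{\cdot F}$. Hence

$$
a'\Pi_{A\setminus F}u=a'u-a_F'G_{FF}^{-1}u_F=-a_{j_l}u_{j_1}(G_{FF}^{-1})_{l1}.
$$

The corner entry equals $\pm\prod_{i<l}G_{j_ij_{i+1}}/\det G_{FF}\ne0$. This contradicts (C.2). ∎

### C.3 Proofs of the results in Section 4

**Proof of Theorem 3.** We prove part 1 in five steps. For $B\subseteq[p]$, put $k_B:=\dim V_{\bar B}$ and $U_B:=P_0S_{\bar B}$. Note that $A\subseteq B$ implies $\bar A\subseteq\bar B$. Also, $k_B=\dim V_B+1$ when $\bar B\ne B$, because the added coordinate vector lies in $\mathcal R$.

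*Step 1: coordinates.* Let $\omega=(D,g_1,\dots,g_r)$, where $D$ is now an arbitrary diagonal matrix and $g_i\in\mathbb R^p$. Regard $\omega$ as a point of $\mathbb R^\nu$, with $\nu=p(r+1)$. Define

$$
z_0(x):=P_0Dx,\qquad z_i(x):=g_i'x\quad(1\le i\le r),\qquad Z_k:=(z_0,\dots,z_k).
$$

Choose $\omega_0$ with $D=I_p$ such that $(z_1,\dots,z_{k_B})$ is injective on $V_{\bar B}$ for every $B$. Generic $g_i$ have this property.

For every $\omega$, the map $Z_{k_B}$ sends $S_{\bar B}$ into $U_B\times\mathbb R^{k_B}$, a space of the same dimension. It is injective at $\omega_0$, hence bijective for $\omega$ near $\omega_0$. In particular, taking $B=[p]$ shows that $Z_r$ is a coordinate system on $\mathbb R^p$.

Let $L_B:\mathcal K\times\mathbb R^{k_B}\to S_{\bar B}$ be the orthogonal projection onto $U_B\times\mathbb R^{k_B}$ followed by the inverse of this bijection. It is continuous in $\omega$ near $\omega_0$. Define

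$$
\ell_{B,i}(x):=z_i(L_BZ_{k_B}x)\quad(i>k_B),\qquad h_B(x):=\operatorname{dist}(Z_{k_B}x,\,Z_{k_B}V_B).
$$

Both depend on $x$ only through $Z_{k_B}x$, with bounded Lipschitz constants, and $h_B$ is a seminorm. Comparing the coordinates of $x$ and $L_BZ_{k_B}x$ gives

$$
x\in S_{\bar B}\iff z_0(x)\in U_B\ \text{ and }\ z_i(x)=\ell_{B,i}(x)\text{ for all }i>k_B.\tag{C.3}
$$

*Step 2: separation of every fixed parameter.* Fix $B$ and $\beta\in\mathcal R\setminus V_B$. For some $\omega$, the map $Z_{k_B}$ is injective on $V_B+\mathbb R\beta$. If $\bar B\ne B$, this holds because that space has dimension $k_B$. If $\bar B=B$, pick $j\notin B$ with $\beta_j\ne0$, and note that $j\notin\mathcal I$. With $D=e_je_j'$, the map $z_0$ vanishes on $V_B$, while $z_0(\beta)=\beta_jP_0e_j\ne0$. It then suffices to make $(z_1,\dots,z_{k_B})$ injective on $V_B$.

Let $\Phi(\omega)$ be the Gram determinant of the images under $Z_{k_B}$ of $\beta$ and a basis of $V_B$. We have shown that $\Phi$ is a nonzero polynomial, and its degree is at most $2r$. Set

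$$
\omega(t):=\omega_0+\big(t^{(2r+1)^m}\big)_{m=0}^{\nu-1},\qquad d:=(2r+1)^\nu.
$$

Distinct monomials of $\Phi$ in the variables $\omega-\omega_0$ become distinct powers of $t$, with exponents below $d$. Hence $\Phi(\omega(t))\ge ct^d$ for small $t>0$, where $c>0$ may depend on $\beta$.

Now $\Phi$ equals $h_B(\beta)^2$ times the Gram determinant of the images of the basis, which is bounded. Therefore, along this curve,

$$
t^{-d}h_B(\beta)\to\infty\quad\text{as }t\downarrow0,\qquad\text{for every }\beta\in\mathcal R\setminus V_B.\tag{C.4}
$$

*Step 3: the estimator.* For large $n$, put $t=1/\log n$, $\omega=\omega(t)$ and $\theta=t^{d+2}$. Let $N$ be the norm on $\mathcal K$ that Lemma B.2 associates with the subspaces $U_B$. Define

$$
\|x\|_{W_n}^2:=\|z_0(x)\|_2^2+\sum_{i=1}^r\theta^iz_i(x)^2,
$$

$$
\sqrt n\,f_n(x):=\sqrt t\,N(z_0(x))+\frac1t\sum_{B\subseteq[p]}\ \sum_{i=k_B+1}^r\theta^i\max\big\{|z_i(x)-\ell_{B,i}(x)|,\ t^{-d}h_B(x)-1\big\}.
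$$

This penalty is finite, convex and nonrandom.

*Step 4: solution for a minorant.* Fix $\beta\in\mathcal R$ with support $A$. Form a minorant of $f_n$ by replacing each maximum as follows:

- by its first entry if $B=A$;
- by zero if $A\subsetneq B$;
- by its second entry if $A\not\subseteq B$.

Let $\hat x$ be the corresponding proximal point of $\beta+\eta_n/\sqrt n$, and let $b:=\sqrt n(\hat x-\beta)$.

Write the optimality conditions in the coordinates $Z_r$. A term of the double sum with index $l$ does not involve $z_i$ for $i>l$. For $i<l$, its contribution to the $i$th component of a subgradient is $O(t^{-1-d}\theta^l)=O(t\theta^i)$. It involves $z_l$ only if $B=A$. Dividing the $i$th condition by $\theta^i$, we obtain remainders $\rho_i=O(t)$ such that

$$
\begin{aligned}
z_0(\eta_n-b)+\rho_0&\in\sqrt t\,\partial N(z_0(\hat x)),\\
z_i(\eta_n-b)+\rho_i&=0&&(1\le i\le k_A),\\
z_i(\eta_n-b)+\rho_i&\in t^{-1}\,\partial|\cdot|\big(z_i(b)-\ell_{A,i}(b)\big)&&(i>k_A).
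\end{aligned}
$$

The last line uses $z_i(\beta)=\ell_{A,i}(\beta)$, which follows from (C.3).

The first line says that

$$
z_0(\hat x)=\operatorname{prox}_{\sqrt{t/n}\,N}\Big(z_0(\beta)+\frac{z_0(\eta_n)+\rho_0}{\sqrt n}\Big).
$$

Here $z_0(\beta)\in U_A$, and $z_0(\eta_n)=P_0(D-I_p)\eta_n=O_P(t)$. By Lemma B.2, $z_0(\hat x)\in U_A$ w.p.a.1 and $z_0(b)=O_P(\sqrt t)$. Together with the second line, this gives $Z_{k_A}b=Z_{k_A}\eta_n+o_P(1)$.

By the third line, $z_i(b)-\ell_{A,i}(b)$ is obtained by soft-thresholding $z_i(\eta_n)+\rho_i-\ell_{A,i}(b)=O_P(1)$ at level $1/t$. It is therefore zero w.p.a.1. By (C.3), $\hat x\in S_{\bar A}$ w.p.a.1, and so

$$
b=L_AZ_{k_A}\eta_n+o_P(1).\tag{C.5}
$$

*Step 5: the minorant is exact.* By (C.5), $t^{-d}|h_B(\hat x)-h_B(\beta)|=O_P(t^{-d}n^{-1/2})=o_P(1)$ for every $B$.

If $A\subseteq B$, then $h_B(\beta)=0$ and, w.p.a.1, $\hat x\in S_{\bar A}\subseteq S_{\bar B}$. The first entry of each maximum is then zero and the second is negative. If $A\not\subseteq B$, the first entry is $O_P(1)$ and the second diverges by (C.4).

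Thus the minorant agrees with $f_n$ at $\hat x$ w.p.a.1, and then $\hat\beta_n=\hat x$. Since $\omega\to\omega_0$, (C.5) gives a centered Gaussian limit. Consistency gives $A\subseteq\hat A_n$ w.p.a.1. If the design is regular and $A=[p]$, then $L_AZ_{k_A}$ is the identity, so (E) holds. This proves part 1.

*Part 2.* If $\mathcal I=\varnothing$, then $\bar A=A$ and part 1 applies. Conversely, suppose that $j\in\mathcal I$ and that (S) holds at $0$ and at $e_j$. Fix $K>0$. By Lemma B.3, $T_n((\eta_n+Ke_j)/\sqrt n)=0$ w.p.a.1. Also, $T_n(e_j+\eta_n/\sqrt n)$ is a multiple of $e_j$ w.p.a.1.

The two inputs differ by $(1-K/\sqrt n)e_j$. By nonexpansiveness, that multiple is at most $1-K/\sqrt n$. So the $j$th coordinate of $\Delta_n(e_j)$ is at most $-K$ w.p.a.1. Since $K$ is arbitrary, (C) fails. ∎

**Proof of Theorem 4.** For parts 1 and 2, change coordinates linearly so that $Q_0=I_p$. This preserves the class of nonadaptive proximal estimators and turns $S_A$ into a proper subspace $V$. Put $c_n(\beta):=\eta_n-\Delta_n(\beta)$. It is tight at every $\beta$, and tends to zero in probability at almost every $\beta\in\mathbb R^p$. By (A.1),

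$$
\{c_n(\beta+u)-c_n(\beta)\}'W_nu\ge0\qquad\text{for all }\beta,u.\tag{C.6}
$$

*Part 1.* Let $v_{n1},\dots,v_{np}$ be orthonormal eigenvectors of $W_n$, with eigenvalues $w_{n1}\ge\dots\ge w_{np}$. From any subsequence, extract one along which $v_{ni}\to v_i$ for all $i$. Let $j$ be the smallest index such that the span of $v_1,\dots,v_j$ contains a unit vector $a\perp V$. By minimality, $x\mapsto(v_i'x)_{i<j}$ maps $V$ onto $\mathbb R^{j-1}$.

Draw $b$ uniformly from a ball in $V$ and $\xi_1,\dots,\xi_p$ uniformly from $[1,2]$, all independently of each other and of the errors. Fix $i\le j$, a sign, and $\epsilon>0$. Put

$$
u_n:=\pm\xi_iv_{ni}+\epsilon\sum_{l>i}\xi_lv_{nl}.
$$

In the eigenbasis, the first $i-1$ coordinates of $b+u_n$ are those of $b$. By the surjectivity above, their joint densities are uniformly bounded for large $n$. Given $b$, the remaining coordinates have a bounded joint density. So $b+u_n$ is diffuse on $\mathbb R^p$, and $c_n(b+u_n)\to_P0$.

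Dividing (C.6) by $w_{ni}\xi_i$ gives

$$
\pm v_{ni}'c_n(b)\le2\epsilon\sqrt p\,\|c_n(b)\|_2+o_P(1).
$$

By dominated convergence, $c_n(b)$ is tight. Since the sign and $\epsilon$ are arbitrary, $v_i'c_n(b)\to_P0$ for all $i\le j$, and so $a'c_n(b)\to_P0$. The ball was arbitrary. Along a further subsequence, therefore,

$$
a'\Delta_n(\beta)-a'\eta_n\to_P0\qquad\text{for almost every }\beta\in V.
$$

At such $\beta$ we have $a'\Delta(\beta)\sim\mathcal N(0,\sigma^2)$. The event $\hat\beta_n\in V$ forces $a'\Delta_n(\beta)=0$, so its probability tends to zero. This proves the first assertion.

For (6), we use the almost-everywhere convolution theorem (van der Vaart, 1998, Thm. 8.9). For i.i.d. observations from $\mathcal N(\beta,\sigma^2I_p)$, $\beta\in V$, it states the following. If an estimator of $\beta$ has a $\sqrt n$-limit law at every $\beta\in V$, then at almost every $\beta$ this law has $\mathcal N(0,\sigma^2P_V)$ as a convolution factor.

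The law of our benchmark and the law of the sample mean in this model are at vanishing total variation distance. The theorem therefore applies to $P_VT_n$, and gives $\mathbb E\|P_V\Delta(\beta)\|_2^2\ge\sigma^2|A|$ almost everywhere. Adding $\mathbb E\{a'\Delta(\beta)\}^2=\sigma^2$ proves (6).

*Part 2.* Rescale $(W_n,f_n)$ so that $\|W_n\|_{\rm op}=1$. Draw $\xi$ uniformly from the unit ball, independently of the errors. For any $\beta$, the vectors $\beta+W_n^{-1}\xi$ are diffuse on $\mathbb R^p$. Hence (C.6) gives $\xi'c_n(\beta)\le o_P(1)$. Given the errors, $\xi'c_n(\beta)\ge\|c_n(\beta)\|_2/2$ with probability bounded away from zero. It follows that $c_n(\beta)\to_P0$.

*Part 3.* We return to the original coordinates, in which $\Pi_{\bar A}$ is the coordinate projection. Put $t=1/\log n$ and $\theta=t^{2p+2}$. Define linear forms in $x$ by the backward recursion

$$
s_i:=\sum_{l>i}t^lz_l,\qquad z_i:=x_i+t^is_i\qquad(i=p,\dots,1).
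$$

Then $z=(I_p+O(t))x$. For $j<i$, define

$$
h_{ji}:=t^{-j}z_j-\sum_{j<l<i}t^lz_l,\qquad\ell_{ji}:=\frac{t^ih_{ji}}{1+t^{2i}}.
$$

These forms involve only $z_1,\dots,z_{i-1}$, and the coefficients of $\ell_{ji}$ are $O(t)$. Substitution gives

$$
h_{ji}=t^{-j}x_j+t^ix_i+(1+t^{2i})s_i,\qquad z_i-\ell_{ji}=\frac{x_i-t^{i-j}x_j}{1+t^{2i}}.\tag{C.7}
$$

Let $H_{ji}:=t^{-i-1/2}|h_{ji}|$, whose Lipschitz constant is $O(t^{-2p})$. At a fixed $\beta$ we have $s_i=O(t^{i+1})$. By (C.7), $H_{ji}(\beta)\to0$ if $\beta_j=\beta_i=0$, and $H_{ji}(\beta)\to\infty$ otherwise. Define

$$
\|x\|_{W_n}^2:=\sum_i\theta^iz_i^2,\qquad\sqrt n\,f_n(x):=\frac1t\sum_{j<i}\theta^i\max\{|z_i-\ell_{ji}|,\ H_{ji}-1\}.
$$

Fix $\beta$ with support $A$. Form a minorant by keeping the first entry of each maximum if $i,j\notin A$, and the second entry otherwise. Let $\hat x$ be the corresponding proximal point of $\beta+\eta_n/\sqrt n$, and let $b=\sqrt n(\hat x-\beta)$.

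As in Step 4 of the preceding proof, terms with a larger index contribute $O(t)$ to the $i$th normalized optimality condition. For $i\in\bar A$, no retained term with index $i$ involves $z_i$. Hence $z_i(b)=z_i(\eta_n)+O(t)$.

For $i\notin\bar A$, (C.7) gives $z_i(\beta)=\ell_{ji}(\beta)$ for every inactive $j<i$. The condition is then

$$
z_i(\eta_n)-z_i(b)+O(t)\in\frac1t\sum_{j<i,\ j\notin A}\partial|\cdot|\big(z_i(b)-\ell_{ji}(b)\big),
$$

and the sum is nonempty. Suppose inductively that $z_l(b)=O_P(1)$ for $l<i$. Then $m_i:=\max_{j<i}|\ell_{ji}(b)|=O_P(t)$. If $z_i(b)>m_i$, the right side is at least $1/t$, while the left side is at most $z_i(\eta_n)+O(t)$. This event has vanishing probability, and so does the event $z_i(b)<-m_i$. Hence $z_i(b)=o_P(1)$, which completes the induction. We conclude that

$$
b=\Pi_{\bar A}\eta_n+o_P(1).
$$

Finally, $H_{ji}(\hat x)-H_{ji}(\beta)=O_P(t^{-2p}n^{-1/2})=o_P(1)$, and all first entries are $O_P(1)$ by (C.7). So w.p.a.1 the retained entry attains each maximum, and $\hat\beta_n=\hat x$. The limit has risk $\mathbb E\|\Pi_{\bar A}\eta\|_{Q_0}^2=\sigma^2|\bar A|$. ∎

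## D Proofs of supporting results

**Proof of Lemma B.1.** The base packing theorem of Edmonds (1965) states that a matroid on a finite set $E$, with rank function $\rho$, has $k$ disjoint bases if and only if $|A|\ge k\{\rho(E)-\rho(E\setminus A)\}$ for all $A\subseteq E$. Apply it with $k=2$ to the columns of $X$. Restricting vectors of $\mathcal R=\operatorname{Range}(X')$ to the coordinates in $A^c$ is a linear map with kernel $V_A$ and rank $\operatorname{rank}(X_{A^c})$. Hence $\dim V_A=r-\operatorname{rank}(X_{A^c})$, which gives (2).

In particular, a vector of $\mathcal R$ that vanishes on a basis is zero. If $u+Dv=0$, then $u$ vanishes on $B_2$, so $u=0$. Then $v$ vanishes on $B_1$, so $v=0$. ∎

**Proof of Lemma B.2.** Enlarge $\mathcal L$ so that it contains $H$ and is closed under intersections. There is $\gamma\in(0,1/2)$ such that

$$
\operatorname{dist}^2(x,U)\ge2\gamma\operatorname{dist}^2(x,U\cap V)\qquad(U,V\in\mathcal L,\ x\in V),
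$$

because the two squared distances are quadratic forms on $V$ with the same kernel. Define

$$
C:=\big\{x\in H:\|P_Ux\|^2\le1-\gamma^{1+\dim U}\text{ for all }U\in\mathcal L\big\}.
$$

This is a symmetric convex body inside the unit ball. Let $N$ be its support function. Then $\operatorname{prox}_{\lambda N}=\mathrm{Id}-P_{\lambda C}$, which proves the first assertion.

Fix $V\in\mathcal L$. Let $C_V$ be the set of $x\in V$ that satisfy the constraints indexed by $U\subseteq V$. Then $P_VC\subseteq C_V$. Let $x\in C_V$, and let $U\in\mathcal L$ have dimension $k$ with $U\not\subseteq V$. Since $\|x\|\le1$ and $\dim(U\cap V)\le k-1$,

$$
\|P_Ux\|^2\le(1-2\gamma)\|x\|^2+2\gamma\|P_{U\cap V}x\|^2\le1-2\gamma^{k+1}.
$$

So the constraints with $U\not\subseteq V$ hold on $C_V$ with a uniform margin. The other constraints are unaffected by adding a vector orthogonal to $V$. Hence there is $\kappa\in(0,1]$, independent of $V$, such that $x+e\in C$ whenever $x\in C_V$, $e\perp V$ and $\|e\|\le\kappa$.

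Now write $y=v+e$ with $v\in V$, $e\perp V$ and $\|e\|\le\kappa\lambda$. Let $x=P_{\lambda C_V}(v)$. Then $x+e\in\lambda C$, and every $\tilde x\in\lambda C$ satisfies

$$
\|y-\tilde x\|\ge\|v-P_V\tilde x\|\ge\|v-x\|=\|y-(x+e)\|.
$$

Thus $P_{\lambda C}(y)=x+e$, and $\operatorname{prox}_{\lambda N}(y)=v-x\in V$. ∎

**Proof of Lemma B.3.** We have $T_n(y)=0$ if and only if $W_ny\in\partial f_n(0)$. So the set $C_n:=\{h\in\mathcal R:T_n(h/\sqrt n)=0\}$ is closed and convex, and (S) says that $\Pr(\eta_n\in C_n)\to1$.

Suppose that, infinitely often, $C_n$ omits a point of $\mathcal R$ of norm at most $K$. By separation, $C_n\subseteq\{h:v_n'h\le K\}$ for a unit vector $v_n\in\mathcal R$. Along a subsequence with $v_n\to v$,

$$
\limsup\Pr(\eta_n\in C_n)\le\Pr(v'\eta\le K)<1,
$$

a contradiction. ∎

**Proof of Lemma B.4.** The kernel of $J$ has dimension $|A|-\dim V_A<\dim V_A$. Hence some $u_n\in V_A$ of unit $Q_0$-norm is $W_n$-orthogonal to it, which is (B.1).

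The functional $\langle u_n,\cdot\rangle_{W_n}$ is nonzero on $V_A$. There it equals $c_n\langle a_n,\cdot\rangle_{Q_0}$, for some $c_n>0$ and some $a_n\in V_A$ of unit $Q_0$-norm. Apply (A.1) to $y+su_n$ and $y$, use (B.1), and divide by $sc_n$. This gives (B.2). ∎
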